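# The Price of Label Privacy in Latency- and Skewness-Aware Scheduling for Wireless Split Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schedulers for wireless split federated learning (SFL) are expected to select class-balanced cohorts, exploit fading to reduce latency, and keep label distributions private. We prove that these goals conflict in long training runs, because the schedule itself discloses the labels, and we determine the best compromise. For $U$ clients, $Q$ classes and privacy level $\varepsilon$, the governing quantity is the privacy horizon $H=U\varepsilon^2/Q$. At a fixed participation ratio, the least normalized skewness compatible with a latency gain $\gamma$ over $I$ rounds has order $\min\{1,1/H\}+\min\{\gamma,\gamma^2\min(I,U)/H\}$. For large networks, we find the optimal weighted sum of latency and skewness exactly in each of three phases. In the long-run phase it is the convex envelope of an explicit function of the fading law. This limit extends beyond differential privacy. Over $\Omega(U)$ rounds, any fair scheduler that beats the envelope by a constant reveals a constant fraction of the label entropy to an observer who sees only which clients transmit.**

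***Index Terms*—Split federated learning, client sampling, class imbalance, multiuser diversity, differential privacy.**

## I. Introduction

Federated learning (FL) and SFL over a wireless uplink can serve only some of the clients in each round. Xie *et al.* [1] choose this cohort, together with its cut layers and bandwidth, by minimizing a weighted sum of skewness and latency. Their design has three goals. 1) *Class Balance*: the pooled labels of a cohort should resemble those of the population, since the expected skewness enters their convergence bound. 2) *Low Latency*: the cohort should follow the time-varying channels. 3) *Label Privacy*: scheduling should not disclose the label distribution of a client. This paper asks whether any scheduler can meet all three.

The first two goals have been studied extensively. Class-balanced sampling is developed in [2], [3], and the quadratic skewness used in [1] is the class-imbalance degree of [2]. Serving clients when their channels are good is the multiuser diversity principle [4], which [5] combines with update importance in FL. These works do not bound what a private scheduler can achieve.

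Work on the third goal has concentrated on the messages that clients send. In [1], clients evaluate skewness locally. In [2], encryption or trusted hardware hides the label distributions. Label inference from model updates is studied in [6], and [7] schedules clients in fixed batches to protect their updates over many rounds. However, the schedule is also visible, and every balanced cohort gives an approximate linear equation in the labels. Encrypting the inputs does not hide these equations.

Differential privacy (DP) [8], [9] controls such leakage. The closest work is that of Dupré la Tour [10], who computes one low-discrepancy partition under entry-level DP. Hsu *et al.* [11] solve allocation problems under joint DP, where the allocation is not published. Both address a single decision. A wireless scheduler faces a further difficulty: reusing one private partition forgoes multiuser diversity, while following the channels publishes new equations in every round.

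To our knowledge, the resulting three-way trade-off has not been characterized before. Our contributions are as follows.

- We prove a converse for all schedulers and arbitrary independent fading laws, including schedulers that know every future channel (Theorem 1). A schedule that is private and balanced must be close to a matrix of small nuclear norm, and such a matrix cannot track independent fading.
- We determine the least skewness at a given latency gain, with tight dependence on the gain, the privacy level and the numbers of clients, classes and rounds (Theorem 2).
- We find the exact large-network optimum of the latency–skewness objective in three phases, and attain it with causal schedulers (Theorem 3).
- We show that the long-run optimum is unchanged when DP is weakened to the requirement that a vanishing fraction of the label entropy leaks (Theorem 4).

Section II gives the model, Section III the main results, and Section IV the schedulers. Section V evaluates two fading laws and Section VI concludes. The proofs are in the Appendix, and Table I lists the main symbols.

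TABLE I
MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $U;\ M;\ p=1/K=M/U$ | Number of clients; cohort size; participation ratio |
| $Q;\ I;\ \alpha=1-1/Q$ | Number of classes; number of rounds; normalizing constant |
| $a_u;\ c_{u,i}$ | Label distribution of client $u$; its load in round $i$ |
| $\mathsf S;\ \mathsf L;\ \varphi$ | Normalized skewness; load per scheduled client; unfairness |
| $\varepsilon;\ H;\ \iota$ | Privacy level; privacy horizon; leakage rate |

## II. System Model

### A. Scheduling and Skewness

There are $U=KM$ clients with datasets of equal size, where $K\ge2$ is an integer. Client $u$ has a label distribution $a_u$ on $Q\ge2$ classes, and $\bar a$ is the mean of these vectors. In each of $I$ rounds a cohort $\mathcal M_i$ of exactly $M$ clients trains. The schedule is the matrix $X\in\{0,1\}^{U\times I}$ with $X_{u,i}=1$ when $u\in\mathcal M_i$. Following [1, Sec. III-B], the skewness of a cohort is

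$$\mathcal G(\mathcal M)=\Big\|\frac1M\sum_{u\in\mathcal M}a_u-\bar a\Big\|^2. \tag{1}$$

Unmarked vector norms are Euclidean. We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and $I\wedge U=\min\{I,U\}$.

### B. Latency Model

With cut layer $s$, client $u$ uploads $\nu_u(s)$ bits and has computing latency $T_u^{\rm CP}(s)$, which we take to be independent of the cohort. Its rate on the whole band in round $i$ is $\omega_{u,i}$. Under the optimal bandwidth allocation [1, Lemma 2], latency is governed by an additive *load* $\sum_{u\in\mathcal M_i}c_{u,i}$ in either of two senses.

1) **Common computing latency**: For fixed cut layers and a common $T^{\rm CP}$, the round lasts $T^{\rm CP}+\sum_{u\in\mathcal M_i}c_{u,i}$, where $c_{u,i}=\nu_u/\omega_{u,i}$.

2) **Dynamic model splitting**: Fix a deadline $T>\max_u\min_sT_u^{\rm CP}(s)$. The least bandwidth share that lets client $u$ meet it is

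$$c_{u,i}=\min_{s:\,T_u^{\rm CP}(s)<T}\ \frac{\nu_u(s)}{(T-T_u^{\rm CP}(s))\,\omega_{u,i}}. \tag{2}$$

The cohort can meet the deadline exactly when its load is at most one.

Our results apply to both, under the following assumption.

**Assumption 1.** The loads $c_{u,i}\in[0,\infty)$ are independent across clients and rounds. The distribution function $F_u$ of $c_{u,i}$ is known and depends on neither $i$ nor the labels.

### C. Privacy Model

A scheduler is any randomized map from the labels $a=(a_u)$ and the loads to $X$. It is *causal* if it does not use future loads. Let $P_a$ be the law of $X$, averaged over the loads. For $0<\varepsilon\le1$, the scheduler is *$\varepsilon$-private* if

$$\frac1{\lambda-1}\ln\sum_xP_a(x)^\lambda P_{a'}(x)^{1-\lambda}\le\frac{\lambda\varepsilon^2}2\quad\text{for all }\lambda>1 \tag{3}$$

whenever $a$ and $a'$ differ in one client. This is $(\varepsilon^2/2)$-zero-concentrated DP. We use three facts from [9]. Pure $\varepsilon$-DP, meaning $P_a\le e^\varepsilon P_{a'}$, implies (3). Post-processing and averaging over independent randomness preserve (3). Under adaptive composition, the values of $\varepsilon^2$ add.

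Our schedulers satisfy (3) for each realization of the loads, so they remain private when the channels are public. They run inside a trusted component, such as the hardware considered in [2]. Only the schedule is protected here, and the training messages need separate protection.

## III. Problem Formulation and Trade-Off Analysis

### A. Problem Formulation

A scheduler is assessed by

$$\mathsf S=\frac{M}{\alpha I}\sup_a\sum_i\mathbb E\,\mathcal G(\mathcal M_i),\qquad \mathsf L=\frac1{MI}\sup_a\sum_{u,i}\mathbb E[c_{u,i}X_{u,i}]. \tag{4}$$

Uniform sampling has $\mathsf S\approx1-p$ and load $\mathsf L_0=\frac1U\sum_u\mathbb Ec_{u,1}$. We call $\mathsf L_0-\mathsf L$ the *gain*. To exclude gains obtained by abandoning slow clients, we track

$$\varphi=\sup_a\frac1U\sum_u\Big|\frac1I\sum_i\mathbb EX_{u,i}-p\Big|,$$

and call the scheduler *fair* if $\varphi=0$. For a weight $\rho>0$, the objective $\mathsf L+\rho\mathsf S$ is the multi-round, fixed-size counterpart of problem $\mathcal P$ in [1].

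Define

$$\Lambda_u(q)=\int_0^qF_u^{-1}(t)\,dt,\qquad f_u(q)=\Lambda_u(q)+\rho\,q(1-q). \tag{5}$$

The convex function $\Lambda_u(q)$ is the least value of $\mathbb E[c_{u,1}x]$ over random bits $x$ with mean $q$. Let $\breve f_u$ be the largest convex function below $f_u$ on $[0,1]$, and let $\theta_u$ be a subgradient of $\breve f_u$ at $p$. The three values that will appear are

$$\Phi_0=\frac1M\sum_u\Lambda_u(p)\ \le\ \Phi_1=\frac1M\sum_u\breve f_u(p)\ \le\ \Phi_2=\frac1M\sum_uf_u(p). \tag{6}$$

### B. Converse Analysis

The converse uses *random labels*: client $u$ holds a single class $y_u$, and these classes are independent and uniform. The *leakage rate* $\iota$ of a scheduler is the mutual information between $(y_u)$ and $X$, divided by the label entropy $U\ln Q$.

Let $\xi\in\mathbb R^{U\times Q}$ have rows $\xi_u=a_u-\mathbf 1/Q$, so that $\|\xi_u\|^2=\alpha$. Put $Y_{u,i}=X_{u,i}-p$ and $H=U\varepsilon^2/Q$. The first lemma limits how well a private schedule can avoid the directions occupied by the labels.

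**Lemma 1.** *Take random labels, and let $B$ be a symmetric $U\times U$ matrix determined by $X$. If the scheduler is $\varepsilon$-private, then*

$$\alpha\,\mathbb E\operatorname{tr}B\le\mathbb E\operatorname{tr}(\xi^\top B\xi)+\big(2H\,\mathbb E\|B\xi\|_F^2\big)^{1/2}. \tag{7}$$

*For any scheduler, if $\|B\|_{\rm op}\le t$ always, then*

$$\alpha\,\mathbb E\operatorname{tr}B\le\mathbb E\operatorname{tr}(\xi^\top B\xi)+12\,tU\sqrt\iota. \tag{8}$$

*Proof:* This is shown in Appendix A. ∎

The second lemma limits the benefit of fading for a schedule that is close to a matrix of small nuclear norm.

**Lemma 2.** *Let $\tau=32\sqrt{U+I}$. Let $X\in\{0,1\}^{U\times I}$ and $R\in\mathbb R^{U\times I}$ be random, with arbitrary dependence on the loads, and suppose $\|R\|_*\le UI$. Then*

$$\mathbb E\Big[\sum_{u,i}c_{u,i}X_{u,i}+\rho\|Y-R\|_F^2+\rho\tau\|R\|_*\Big]\ge IM\Phi_1+\sum_{u,i}\theta_u\,\mathbb EY_{u,i}-\rho. \tag{9}$$

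*Proof:* This is shown in Appendix B. ∎

Inequality (7) is a matrix form of the fingerprinting argument [12], and (8) uses the change of measure in [13]. Lemma 2 builds on the Rademacher analysis of the nuclear norm [14]. A spectral truncation of the schedule connects the two lemmas.

**Theorem 1.** *Let $\Delta=\rho/M+K\varphi\max_u|\theta_u|$. Every scheduler satisfies*

$$\mathsf L+\rho\mathsf S\ge\Phi_1-\Delta-40\rho K(1+U/I)^{1/3}\iota^{1/6}. \tag{10}$$

*Every $\varepsilon$-private scheduler satisfies*

$$\mathsf L+\rho\mathsf S\ge\Phi_1-\Delta-91\rho\sqrt{\frac{KH\,\mathsf S}{I\wedge U}}, \tag{11}$$

$$\mathsf S+2\sqrt{H\mathsf S}\ge1-p. \tag{12}$$

*If all $F_u$ are equal, one may take $\Delta=\rho/M$, so no fairness condition is needed.*

*Proof:* This is shown in Appendix C. ∎

### C. The Optimal Trade-Off

Our first characterization holds for networks and training runs of every size.

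**Theorem 2.** *Suppose $|c_{u,i}-\mathbb Ec_{u,i}|\le1$ and $\operatorname{Var}c_{u,i}\ge\kappa>0$ for all $u$. For $0\le\gamma\le\kappa/16$, let $\mathsf S^*(\gamma)$ be the infimum of $\mathsf S$ over fair $\varepsilon$-private schedulers with gain at least $\gamma$. Put*

$$\Sigma(\gamma)=\min\Big\{1,\frac1H\Big\}+\min\Big\{\gamma,\ \gamma^2\,\frac{I\wedge U}{H}\Big\}. \tag{13}$$

*For an absolute constant $C_0$,*

$$\frac{\Sigma(\gamma)}{C_0K}\le\mathsf S^*(\gamma)\le\frac{C_0K}{\kappa^2}\,\Sigma(\gamma).$$

*The upper bound is attained by a causal scheduler.*

*Proof:* This is shown in Appendix F. ∎

No fair scheduler gains more than one in these units, so the theorem covers gains up to a constant fraction of the maximum. For a fixed $\gamma>0$, it shows that privacy forces the skewness back to the order of uniform sampling once $I\ge H$.

For exact values, let $U\to\infty$ with $K$ and $\rho$ fixed. The laws $F_u$ come from a fixed finite family with finite means, while $Q$, $I$ and $\varepsilon$ may vary with $U$. We say that a class of schedulers has *optimum* $\Phi$ if two statements hold. Every sequence in the class with $\varphi\to0$ has $\mathsf L+\rho\mathsf S\ge\Phi-o(1)$. Some causal sequence in the class with $\varphi\to0$ has $\mathsf L+\rho\mathsf S\le\Phi+o(1)$.

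**Theorem 3.** *The optimum of $\varepsilon$-private schedulers is*

1. *$\Phi_0$, if $I/H\to0$;*
2. *$\Phi_1$, if $H\to\infty$ and $H/(I\wedge U)\to0$;*
3. *$\Phi_2$, if $H\to0$.*

*In the last two phases it is attained with pure $\varepsilon$-DP. With no privacy constraint and $Q=o(U)$, the optimum is $\Phi_0$ for every $I$.*

**Theorem 4.** *Let $Q=o(U)$ and $U=O(I)$. The optimum of schedulers with $\iota\to0$ is $\Phi_1$. Moreover, if $\varphi\to0$ and $\mathsf L+\rho\mathsf S\le\Phi_1-\zeta$ for a fixed $\zeta>0$, then $X$ carries $\Omega(\zeta^6U\ln Q)$ nats of information about the random labels.*

*Proof:* Both theorems are proved in Appendix G. ∎

**Remark 1.** In the first phase, balance and privacy are both free. In the third, the labels are useless to the scheduler. In the second, the scheduler can balance the *rates* at which clients are served but cannot correct the fluctuations caused by fading. A client served opportunistically at rate $q$ then costs $\Lambda_u(q)$ in load and $q(1-q)$ in variance, and mixing rates gives the envelope.

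## IV. Optimal Private Scheduling

### A. Balancing Tools

The schedulers need a private method for making one balanced selection. We give a client-level version with a full proof, as a tool for the results above. It combines objective perturbation [15] with the linear-dependence argument of [16].

**Algorithm 1** Private Rounding

1. Input: $v_1,\dots,v_n\in\mathbb R^d$ with $\|v_u\|_1\le1$; $q\in(0,1)$; $\delta,\varepsilon\in(0,1]$; suggested bits $b_u$.
2. Set $\eta=\delta\varepsilon/5$, $w=q(1-q)$ and $A=5/\eta$.
3. Independently for each $u$, choose one of four modes. With probability $1-\delta$, *follow* the suggestion and fix $x_u=b_u$. With probability $\delta q-\eta w/2$, fix $x_u=1$. With probability $\delta(1-q)-\eta w/2$, fix $x_u=0$. With probability $\eta w$, leave $x_u$ *free* and draw a price $r_u$ uniformly from $[-A,A]$.
4. Draw $Z\in\mathbb R^d$ with density proportional to $e^{-\eta\|z\|_1}$. Over the free $x_u\in[0,1]$, minimize
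$$\frac12\Big\|Z+\sum_u(x_u-q)v_u\Big\|^2+\sum_{u\text{ free}}r_ux_u. \tag{14}$$
5. Return independent bits $X_u$ with means $x_u$.

**Lemma 3.** *For every fixed $b$, Algorithm 1 is $\varepsilon$-DP under replacement of one $v_u$. If the $b_u$ are independent with mean $q$, then*

$$\mathbb E\Big\|\sum_u(X_u-q)v_u\Big\|^2\le\frac{1600\,d}{\delta^2\varepsilon^2},$$

*and $|\mathbb EX_u-q|\le\delta$, with $\mathbb EX_u=q$ when $q=1/2$.*

*Proof:* This is shown in Appendix D. ∎

When $nq$ is an integer, we can select exactly $nq$ clients. Run Algorithm 1 on $v_u=(a_u,1)/2$, and then flip $N_{\rm f}=|\sum_uX_u-nq|$ bits, chosen by index, to correct the size. Before flipping,

$$\Big\|\sum_u(X_u-q)a_u\Big\|+N_{\rm f}\le2\sqrt2\,\Big\|\sum_u(X_u-q)v_u\Big\|.$$

Hence $N_{\rm f}$ and the final error $\sum_u(X_u-q)a_u$ both have root mean square at most

$$140\sqrt Q/(\delta\varepsilon). \tag{15}$$

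We call this procedure *exact selection*. Recursive splitting, as in [10], [17], turns it into a partition. For a block $V$, let $e(V)$ be the sum over $u\in V$ of $a_u$ minus the mean of the set being partitioned.

**Lemma 4.** *Given block sizes within a factor of two of one another, there is an $\varepsilon$-DP partition with those sizes in which every block satisfies $\mathbb E\|e(V)\|^2\le C_1Q/\varepsilon^2$, for an absolute constant $C_1$.*

*Proof:* This is shown in Appendix E. ∎

### B. Block Contests

The first scheduler lets balanced blocks compete for the channel. Smaller blocks give more gain and more skewness.

A *contest* between two disjoint sets $V,V'$ of equal size is decided as follows. Let $D$ be the load of $V'$ minus the load of $V$, centered to have mean zero, and simulate an independent copy $D'$. The set $V$ wins if $D>D'$, and a fair coin settles ties. Each set therefore wins with probability $1/2$.

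**Algorithm 2** Block Contests with Parameter $1\le m\le M$

1. Write $M=g_1+\dots+g_m$ with each $g_j\in\{\lfloor M/m\rfloor,\lceil M/m\rceil\}$.
2. Before training, apply Lemma 4 with privacy level $\varepsilon/2$ to form $K$ blocks of size $g_j$ for each $j$. If $m=M$, use a fixed partition and ignore the labels.
3. In each round, independently for each $j$, draw two of its $K$ blocks uniformly and schedule the winner of their contest.

### C. Rate Mixing

The second scheduler attains the envelope $\Phi_1$. Clients with the same load law form a *type*.

**Algorithm 3** Rate Mixing with Tolerance $\zeta>0$

1. For each type, choose rationals $q_1,\dots,q_N\in[0,1]$ with mean $p$ and $\frac1N\sum_jf(q_j)\le\breve f(p)+\zeta$. Let $d_0$ be a common denominator.
2. If the type has $n$ clients, set $g=d_0\lfloor n/(Nd_0)\rfloor$. Apply Lemma 4 to split its first $Ng$ clients into $N$ blocks of size $g$. Its other clients are *leftovers*.
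3. In each round, assign the rates to the blocks of each type by a uniform permutation. A block with rate $q$ sends its $qg$ clients of least load, with ties broken at random.
4. Fill the remaining places in the cohort with fixed leftovers.

The rates in step 1 exist because $f$ is continuous and $\breve f(p)$ is attained by a mixture of at most two points. Step 4 is feasible because the number of remaining places is $p$ times the number of leftovers. Algorithms 2 and 3 read the labels only once, so their privacy does not degrade with $I$.

## V. Analytical Examples

We take identically distributed loads, in the second phase of Theorem 3 or with vanishing leakage as in Theorem 4.

### A. Uniform Loads

For loads uniform on $[\bar c-1,\bar c+1]$, we have $\Lambda(q)=q\bar c-q(1-q)$. Hence

$$\Phi_0=\bar c-(1-p),\qquad\Phi_1=\bar c-(1-p)\max\{1-\rho,0\}.$$

Without privacy, the full gain $1-p$ is asymptotically available with $\mathsf S\to0$. With privacy, the choice $\rho=1$ gives

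$$\text{gain}\le\mathsf S+o(1).$$

Algorithm 3 attains equality at every gain in $[0,1-p]$ by mixing the rates $0$, $p$ and $1$. A private scheduler that removes 90% of the skewness of uniform sampling must therefore give up 90% of the multiuser diversity gain.

### B. Rayleigh Fading

Let $c=\nu/(\beta\log_2(1+\varrho h))$, with bandwidth $\beta$, mean signal-to-noise ratio $\varrho$ and $h\sim\mathrm{Exp}(1)$, as in the channel model of [1]. This load has infinite mean, but Theorem 1 still applies.

With $b=\nu\ln2/(\beta\varrho)$ we have $c\ge b/h$, so $F^{-1}(t)\ge b/\ln(1/t)\ge bt/(1-t)$. Integration gives

$$f(q)\ge q\Big[\rho(1-q)+b\ln\frac1{1-q}-b\Big]\ge qb\ln\frac\rho b,$$

and thus $\Phi_1\ge b\ln(\rho/b)$. For a fixed target $\mathsf S\le s$, the choice $\rho=b/s$ yields

$$\mathsf L\ge b\ln\frac1{es}-o(1).$$

The required load grows without bound as the target $s$ decreases, although the fully opportunistic value $\Phi_0$ is finite.

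## VI. Conclusion

We determined how class balance, channel-aware latency and label privacy trade off in wireless scheduling. In a large network all three are available for much fewer than $U\varepsilon^2/Q$ rounds. In the long-run phase the optimum is an explicit convex envelope, and improving on it over $\Omega(U)$ rounds discloses a constant fraction of the label entropy. We have not determined the sharp dependence on $K$ in Theorem 2 or the exact values between the phases. The finite-size constants are not optimized.

## Appendix

### A. Proof of Lemma 1

*Inequality (7).* Fix $u$ and the other labels, and let $P_k$ be the law of $X$ when $y_u=k$. By (3) with $\lambda=2$, these laws have a common support and $\chi^2(P_k\|P_l)\le e^{\varepsilon^2}-1\le2\varepsilon^2$. Given $X$, the posterior of $y_u$ is $\mu_k=P_k(X)/\sum_lP_l(X)$. The posterior mean and variance of $\xi_u$ are

$$m=\mu-\mathbf 1/Q,\qquad V=\sum_k\mu_k(1-\mu_k)=\alpha-\|m\|^2>0.$$

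Let $\Gamma=\sum_k1/\mu_k\ge Q^2$. Then

$$\sum_{k,l}\frac{(\mu_k-\mu_l)^2}{\mu_l}=\Big(\|m\|^2+\frac1Q\Big)\Gamma-Q\ge\|m\|^2\Gamma.$$

The expectation of the left side is $\frac1Q\sum_{k\ne l}\chi^2(P_k\|P_l)\le2(Q-1)\varepsilon^2$. By Cauchy–Schwarz, $V\Gamma\ge(\sum_k\sqrt{1-\mu_k})^2\ge(Q-1)^2$. Therefore

$$\mathbb E\big[\alpha\|m\|^2/V\big]\le2\varepsilon^2/Q. \tag{16}$$

Let $z$ be row $u$ of $B\xi$. Write $\mathbb E'$ for expectation given $X$ and the other labels, and put $\bar z=\mathbb E'z$. Since $z-B_{uu}\xi_u$ is fixed under this conditioning,

$$\mathbb E'\langle\xi_u,z\rangle=\alpha B_{uu}+\langle m,\bar z\rangle-B_{uu}\|m\|^2,\qquad\mathbb E'\|z\|^2=\|\bar z\|^2+B_{uu}^2V.$$

Cauchy–Schwarz and the identity $\|m\|^2+\|m\|^4/V=\alpha\|m\|^2/V$ give

$$\alpha B_{uu}\le\mathbb E'\langle\xi_u,z\rangle+\big(\alpha\|m\|^2/V\big)^{1/2}\big(\mathbb E'\|z\|^2\big)^{1/2}.$$

Sum over $u$ and take expectations. A further application of Cauchy–Schwarz, together with (16), proves (7).

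*Inequality (8).* If $z\in\mathbb R^Q$ has coordinate sum zero, then

$$\ln\mathbb Ee^{\langle\xi_u,z\rangle}=\ln\Big(\frac1Q\sum_ke^{z_k}\Big)\le\frac{2\|z\|^2}{\ln Q}. \tag{17}$$

Indeed, if $\max_kz_k>\frac12\ln Q$, the left side is at most $\max_kz_k\le2\|z\|^2/\ln Q$. Otherwise $e^{z_k}\le1+z_k+\frac12\sqrt Q\,z_k^2$ for all $k$, and the left side is at most $\|z\|^2/(2\sqrt Q)$.

Write $\operatorname{tr}(\xi^\top B\xi)=\alpha\operatorname{tr}B+T$, where $T=\sum_{u\ne v}B_{uv}\langle\xi_u,\xi_v\rangle$. First let $B$ be deterministic. For a uniformly random subset $\mathcal A$ of the clients, the decoupling identity [18] reads

$$T=4\,\mathbb E_{\mathcal A}\sum_{u\in\mathcal A}\langle\xi_u,z_u\rangle,\qquad z_u=\sum_{v\notin\mathcal A}B_{uv}\xi_v.$$

Each $z_u$ has coordinate sum zero, and $\sum_{u\in\mathcal A}\|z_u\|^2\le t^2U$. Apply Jensen's inequality in $\mathcal A$, condition on the labels outside $\mathcal A$, and use (17). This gives $\ln\mathbb Ee^{-\lambda T}\le32\lambda^2t^2U/\ln Q$.

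Now let $B=B(X)$. Apply the inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^g$ with $P$ the joint law of $(y,X)$, $P'$ the product of its marginals, and $g=-\lambda T$. We obtain

$$-\lambda\,\mathbb ET\le\iota U\ln Q+32\lambda^2t^2U/\ln Q.$$

Optimizing over $\lambda>0$ gives $-\mathbb ET\le2\sqrt{32}\,tU\sqrt\iota$, which proves (8). ∎

### B. Proof of Lemma 2

Define

$$\psi_u(r,c)=\min_{x\in\{0,1\}}\big\{\rho(x-p-r)^2+cx-\theta_u(x-p)\big\}.$$

For fixed $r$ and $c\sim F_u$, let $q$ be the mean of the minimizing bit. Its variance is $q(1-q)$, so

$$\mathbb E\psi_u(r,c)\ge\rho q(1-q)+\Lambda_u(q)-\theta_u(q-p)\ge\breve f_u(p). \tag{18}$$

We also have $\psi_u(r,c)=\rho(p+r)^2+\theta_up+h_u(r,c)$, where

$$h_u(r,c)=\min\{0,\ \rho(1-2p-2r)+c-\theta_u\}.$$

This function is $2\rho$-Lipschitz in $r$, and it is bounded when $r$ is bounded. Put $\bar h_u(r)=\mathbb Eh_u(r,c)$. Take $x=X_{u,i}$ and $r=R_{u,i}$ in the definition of $\psi_u$, sum over $(u,i)$, and use (18). This reduces (9) to the claim $\Xi\le\rho$, where

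$$\Xi=\mathbb E\sup_{\|R\|_*\le UI}\Big[\sum_{u,i}\big(\bar h_u(R_{u,i})-h_u(R_{u,i},c_{u,i})\big)-\rho\tau\|R\|_*\Big].$$

Let $\sigma$ be a $U\times I$ matrix of independent uniform signs. Symmetrization with an independent copy of the loads gives

$$\Xi\le2\,\mathbb E\sup_R\Big[\sum_{u,i}\sigma_{u,i}h_u(R_{u,i},c_{u,i})-\frac{\rho\tau}2\|R\|_*\Big].$$

We may replace the terms $h_u(R_{u,i},c_{u,i})$ by $2\rho R_{u,i}$ one at a time. To see this, let $G(R)$ collect all other terms. Averaging over the one sign gives

$$\tfrac12\sup_{R,R'}\big[G(R)+G(R')+h_u(R_{u,i},c_{u,i})-h_u(R'_{u,i},c_{u,i})\big].$$

The last difference is at most $2\rho|R_{u,i}-R'_{u,i}|$, and symmetry in $R,R'$ removes the absolute value. By duality of the nuclear and operator norms,

$$\Xi\le\rho\,UI\ \mathbb E\big(4\|\sigma\|_{\rm op}-\tau\big)_+.$$

Let $n=U+I$. The unit spheres of $\mathbb R^U$ and $\mathbb R^I$ have $1/4$-nets of sizes at most $9^U$ and $9^I$, and $\|\sigma\|_{\rm op}$ is at most twice the maximum of $x^\top\sigma x'$ over these nets [18, Ch. 4]. Hoeffding's inequality gives

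$$\Pr(\|\sigma\|_{\rm op}>8\sqrt n)\le9^ne^{-8n}\le e^{-5n}.$$

Since $\|\sigma\|_{\rm op}\le n$, we conclude that $\Xi\le4\rho n^3e^{-5n}\le\rho$. ∎

### C. Proof of Theorem 1

Take random labels and set $C=YY^\top/I$. Each column of $Y$ sums to zero and has squared norm $M(1-p)$. Hence

$$\operatorname{tr}C=M(1-p),\qquad\mathbb E\operatorname{tr}(\xi^\top C\xi)=\frac{M^2}I\sum_i\mathbb E\,\mathcal G(\mathcal M_i)\le\alpha M\mathsf S. \tag{19}$$

Apply (7) to $B=C$. Since $C^2\preceq MC$ and $\alpha\ge1/2$, we obtain (12).

Let $Y=\sum_ks_k\ell_kr_k^\top$ be a singular value decomposition. Any partial sum $R$ satisfies $\|R\|_*\le\|Y\|_*\le UI$. Lemma 2 therefore gives

$$\mathsf L+\frac\rho{IM}\,\mathbb E\big[\|Y-R\|_F^2+\tau\|R\|_*\big]\ge\Phi_1-\Delta. \tag{20}$$

If the laws are equal, we may take the $\theta_u$ equal. The sum $\sum_{u,i}\theta_uY_{u,i}$ then vanishes, which removes the fairness term from $\Delta$.

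For (11), let $R$ retain the singular values above $\tau$, and take

$$B=\frac1I\sum_k\min\{s_k^2,\tau s_k\}\,\ell_k\ell_k^\top.$$

Then

$$I\operatorname{tr}B=\|Y-R\|_F^2+\tau\|R\|_*,\qquad B\preceq C,\qquad B^2\preceq\frac{\tau^2}IC.$$

By (7) and (19),

$$\frac{\mathbb E\operatorname{tr}B}M\le\mathsf S+32\sqrt{\frac{2H(U+I)\mathsf S}{\alpha IM}}\le\mathsf S+91\sqrt{\frac{KH\mathsf S}{I\wedge U}}.$$

Substitution into (20) proves (11).

For (10), let $R$ retain the singular values above $\sqrt{tI}$, and take $B=\sum_k\min\{s_k^2/I,t\}\ell_k\ell_k^\top\preceq C$. Then $\|Y-R\|_F^2\le I\operatorname{tr}B$ and $\|R\|_*\le\|Y\|_F^2/\sqrt{tI}\le M\sqrt{I/t}$. By (8) and (19),

$$\frac1{IM}\mathbb E\big[\|Y-R\|_F^2+\tau\|R\|_*\big]\le\mathsf S+24Kt\sqrt\iota+32\sqrt{(1+U/I)/t}.$$

Choose $t=((1+U/I)/\iota)^{1/3}$, or let $t\to\infty$ if $\iota=0$. Since $24K+32\le40K$, (20) gives (10). ∎

### D. Proof of Lemma 3

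The minimum of (14) is a concave function of the prices, and every minimizer is a supergradient. Concave functions are differentiable almost everywhere, so the minimizer is almost surely unique. The vectors of its fractional coordinates are then linearly independent. Otherwise, a small move along a linear dependence, in one of its two directions, would not increase (14). Thus at most $d$ coordinates are fractional.

Fix $u$ and condition on the suggestions, modes and prices of the other indices. Let

$$\Psi(y)=\min\Big\{\frac12\Big\|y+\sum_{j\ne u}(x_j-q)v_j\Big\|^2+\sum_{j\ne u\text{ free}}r_jx_j\Big\},$$

where the minimum is over their free coordinates. This is the Moreau envelope of a convex function. It is therefore convex, and its gradient is 1-Lipschitz and equals the vector inside the norm at the minimum. Consequently

$$\psi(x)=\langle\nabla\Psi(Z+(x-q)v_u),v_u\rangle$$

is nondecreasing and 1-Lipschitz. If $u$ is free, $x_u$ minimizes on $[0,1]$ a convex function with derivative $\psi+r_u$.

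*Privacy.* Fix $b_u$ and put $Z'=Z+(x_u-q)v_u$. The other outputs are a randomized function of $Z'$ that does not involve $v_u$. It thus suffices to compare the laws of $(Z',X_u)$.

Let $\nu$ be the law of $Z$. A shift of $\ell_1$-norm at most one changes $\nu$ by a factor in $[e^{-\eta},e^\eta]$. Let $E$ be a Borel set and suppose $u$ is free. For $k\in\{0,1\}$, the event $\{x_u=k,\ Z'\in E\}$ has probability at most $e^\eta\nu(E)$. If $x_u$ is fractional and $Z'\in E$, then $-r_u$ lies in the image under $\psi$ of the set

$$\{x\in(0,1):Z+(x-q)v_u\in E\}.$$

A 1-Lipschitz map does not increase Lebesgue measure. Averaging over $Z$, we see that this event has probability at most $e^\eta\nu(E)/(2A)$.

Let $\pi_k\ge w(\delta-\eta/2)\ge0.9\delta w$ be the probability that step 3 fixes $x_u=k$. We have shown that

$$e^{-\eta}\pi_k\nu(E)\le\Pr(Z'\in E,X_u=k)\le e^\eta\Big[\pi_k+\eta w\Big(1+\frac1{2A}\Big)\Big]\nu(E).$$

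Neither bound depends on $v_u$, and their ratio is at most $e^{2\eta}(1+2\eta/\delta)\le e^\varepsilon$.

*Accuracy.* Condition also on $Z$, and now average over $b_u$. Put $t=\psi(q)$ and $h=\psi(1)-\psi(0)\in[0,1]$, and let $\tilde\psi$ be $\psi$ clipped to $[-A,A]$. For $0<x<1$, a free coordinate exceeds $x$ with probability $\frac12-\tilde\psi(x)/(2A)$. Hence

$$\mathbb E(x_u-q)=-\frac{\eta w}{2A}\int_0^1\tilde\psi,\qquad\mathbb E|x_u-q|\le(2+\eta)w.$$

The first identity implies $|\mathbb EX_u-q|\le\delta$. Since $|\psi-t|\le h$ on $[0,1]$,

$$\mathbb E[(x_u-q)\psi(x_u)]\le-\frac{\eta w}{2A}\,t\int_0^1\tilde\psi+(2+\eta)wh. \tag{21}$$

If $|t|>A-1$, then $t\int_0^1\tilde\psi\ge(A-1)(A-2)\ge A(A-3)$. The right side of (21) is then at most $w(2+\eta-(5-3\eta)/2)\le0$.

If $|t|\le A-1$, there is no clipping, and $-t\int_0^1\psi\le-t^2+|t|h\le h/4$. The right side of (21) is then at most $3wh$, while $x_u$ is fractional with probability $\eta wh/(2A)$.

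In both cases, (21) is at most $30\eta^{-2}\Pr(x_u\text{ is fractional})$. Put $W=\sum_u(x_u-q)v_u$, so that $\psi(x_u)=\langle Z+W,v_u\rangle$. Removing the conditioning and summing over $u$ gives

$$\mathbb E\langle Z+W,W\rangle\le30d/\eta^2.$$

Since $\|W\|^2\le2\langle Z+W,W\rangle+\|Z\|^2$ and $\mathbb E\|Z\|^2=2d/\eta^2$, we get $\mathbb E\|W\|^2\le62d/\eta^2$. Rounding adds at most $d/4$, which proves the error bound.

Finally, for $q=1/2$ the law of the algorithm is invariant under $(x,b,Z,r)\mapsto(\mathbf 1-x,\mathbf 1-b,-Z,-r)$. Thus $\mathbb EX_u=1/2$. ∎

### E. Proof of Lemma 4

Split a set that must yield $N\ge2$ blocks into two sets that must yield $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ blocks. Use exact selection with $\delta=1$ and privacy level $\varepsilon/(4\sqrt N)$, and recurse.

Fix a final block $V_0$. Let $V_1\subset V_2\subset\cdots$ be its ancestors, and let $V_l$ contain $N_l$ blocks. Then $N_1\ge2$ and $\frac32\le N_l/N_{l-1}\le3$, so $\sum_{l\ge1}N_l^{-1/2}<4$.

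The probability of a partition is the product of the probabilities of its splits. One client affects only the splits along its own path, whose privacy levels sum to less than $\varepsilon$. This proves $\varepsilon$-DP.

By (15), $e(V_{l-1})=\frac{|V_{l-1}|}{|V_l|}e(V_l)+e_l$, where $e_l$ has root mean square at most $560\sqrt{QN_l}/\varepsilon$. The root has error zero, so

$$e(V_0)=\sum_{l\ge1}\frac{|V_0|}{|V_{l-1}|}\,e_l,\qquad\frac{|V_0|}{|V_{l-1}|}\le\frac2{N_{l-1}}\le\frac6{N_l}.$$

Minkowski's inequality and $\sum_lN_l^{-1/2}<4$ complete the proof. ∎

### F. Proof of Theorem 2

All implicit constants in this proof are absolute.

*Lower bound.* By (12), $\mathsf S\ge\min\{1/4,1/(64H)\}$, which gives the first term of (13). Since $H\le U/2$, it also gives $2/M\le64K\mathsf S$.

For a bit $x$ of mean $q$,

$$\mathbb E[(c-\mathbb Ec)x]=\mathbb E[(c-\mathbb Ec)(x-q)]\ge-2q(1-q).$$

With $\rho=2$ we therefore have $f_u(q)\ge q\,\mathbb Ec_{u,1}$, and so $\Phi_1\ge\mathsf L_0$. Now (11) yields

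$$\gamma\le(2+64K)\mathsf S+182\sqrt{\frac{KH\mathsf S}{I\wedge U}}.$$

One of the two summands is at least $\gamma/2$, which gives the second term of (13).

*Gain of a contest.* Consider sets of size $g$, and let $b$ indicate that $V$ wins. The expected centered load of the winner is $-\mathbb E[bD]$. Exchangeability of $D,D'$ and Jensen's inequality give

$$\mathbb E[bD]=\tfrac14\mathbb E|D-D'|\ge\tfrac14\mathbb E|D|.$$

Let $v=\mathbb ED^2\ge2g\kappa$. Since $\mathbb ED^4\le3v^2+v$ and $\kappa\le1$, Hölder's inequality gives

$$\mathbb E|D|\ge\frac v{\sqrt{3v+1}}\ge2\kappa\sqrt{g/7}.$$

*Performance of Algorithm 2.* Given the partition, the winners are independent, and each is uniform among its $K$ blocks. The scheduler is therefore fair. Since $g_j\ge M/(2m)$, its gain is at least $(\kappa/8)\sqrt{m/M}$.

The vector $\sum_uY_{u,i}a_u$ is the sum of the errors of the winners. Its conditional mean is $\frac1K\sum_Ve(V)=0$, and its conditional variance is at most $\frac1K\sum_V\|e(V)\|^2$. Lemma 4 gives $\mathsf S=O(Km/H)$. For $m=M$, the bound $\frac1U\sum_u\|a_u-\bar a\|^2\le\alpha$ gives $\mathsf S\le1$ without any use of the labels.

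*Upper bound.* If $H\le1$, take $m=M$. Otherwise take the best of the following three fair schedulers, each of which has gain at least $\gamma$.

1) Run Algorithm 2 with $m=\max\{1,\lceil64M\gamma^2/\kappa^2\rceil\}$. Then $\mathsf S=O(K/H+\gamma^2U/(\kappa^2H))$.

2) In each round use $m=M$ with probability $8\gamma/\kappa$, and use $m=1$ otherwise. Then $\mathsf S=O(K/H+\gamma/\kappa)$.

3) Use $m=1$, but modify $I'=\lceil16\gamma I/\kappa\rceil\le I$ rounds as follows. Draw the two blocks $V,V'$ as usual, and match their members by index into pairs $(u_j,u_j')$. Let $b_j$ indicate that $u_j$ wins a contest against $u_j'$. Run Algorithm 1 on $v_j=(a_{u_j}-a_{u_j'})/2$, with $q=\delta=1/2$ and privacy level $\varepsilon/(2\sqrt{I'})$. Schedule $u_j$ if $X_j=1$, and $u_j'$ otherwise.

The third scheduler is $\varepsilon$-private by composition and fair by Lemma 3. When index $j$ is not in the follow mode, $X_j$ is independent of the loads of its pair. A modified round therefore gains at least $\frac12\cdot\frac\kappa8$, and the other rounds have nonnegative gain. In a modified round,

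$$\sum_uY_{u,i}a_u=\frac{e(V)+e(V')}2+2\sum_j\Big(X_j-\frac12\Big)v_j.$$

Lemmas 3 and 4 then give

$$\mathsf S=O\Big(\frac KH\Big(1+\frac{I'^2}I\Big)\Big)=O\Big(\frac KH+\frac{K\gamma^2I}{\kappa^2H}\Big).$$

The least of the three bounds is $O(K\kappa^{-2}\Sigma(\gamma))$. ∎

### G. Proofs of Theorems 3 and 4

Implicit constants may now depend on $K$, $\rho$ and the family of load laws.

*Lower bounds.* By convexity,

$$\mathbb E[c_{u,i}X_{u,i}]\ge\Lambda_u(\mathbb EX_{u,i})\ge\Lambda_u(p)+F_u^{-1}(p)(\mathbb EX_{u,i}-p).$$

Thus every scheduler has $\mathsf L\ge\Phi_0-O(\varphi)$. This settles the first phase and the case without privacy. In the third phase, (12) also gives $\mathsf S\ge1-p-o(1)$, and $\Phi_2=\Phi_0+\rho(1-p)$.

In the second phase we may assume $\mathsf S\le\Phi_1/\rho=O(1)$, since otherwise there is nothing to prove. Both error terms in (11) then tend to zero. The lower bound and the information bound of Theorem 4 follow from (10).

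*Attaining $\Phi_0$.* In each round let $b_u$ indicate that $c_{u,i}$ lies in the lowest $p$-fraction of its law, with randomization at an atom. Then $\mathbb Eb_u=p$ and $\mathbb E[c_{u,i}b_u]=\Lambda_u(p)$. Use exact selection with $q=p$, privacy level $\varepsilon/\sqrt I$ and $\delta=(I/H)^{1/4}\to0$. The scheduler is $\varepsilon$-private by composition.

By (15), $\mathsf S=O(\delta^2)$ and $\mathbb EN_{\rm f}=O(\delta\sqrt U)$. In particular $\varphi\le\delta+\mathbb EN_{\rm f}/U\to0$. Before the flips, the expected load is at most $\sum_u(\Lambda_u(p)+\delta\,\mathbb Ec_{u,1})$. The flips add at most

$$U^{1/4}\,\mathbb EN_{\rm f}+\sum_u\mathbb E\big[c_{u,1}\mathbf 1\{c_{u,1}>U^{1/4}\}\big]=o(U).$$

Hence $\mathsf L+\rho\mathsf S\le\Phi_0+o(1)$. Without a privacy constraint, the same argument applies with level $1$ in each round and $\delta=(Q/U)^{1/4}$.

*Attaining $\Phi_1$.* Fix $\zeta>0$ and run Algorithm 3, letting constants depend on $\zeta$ as well. The scheduler is $\varepsilon$-DP because each client enters at most one partition. There are $O(1)$ leftovers, and every other client is scheduled with probability $p$. Thus $\varphi\to0$.

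Condition on the partitions and the permutations. The loads in a block are independent and identically distributed, so a block $V$ with rate $q$ sends a uniform subset of size $qg$. These subsets are independent across blocks.

Within a type, the blocks have equal size and the rates have mean $p$. The conditional mean of $\sum_uY_{u,i}a_u$ is therefore $\sum_V(q_V-p)e(V)$, plus a vector of norm $O(1)$ from the leftovers. By Lemma 4, its expected squared norm is $O(Q/\varepsilon^2)=O(U/H)$.

The label vectors in any block have empirical variance at most $\alpha$. By the formula for sampling without replacement, a block with $g\ge2$ contributes conditional variance at most

$$\alpha q(1-q)\frac{g^2}{g-1}\le\alpha q(1-q)(g+2),$$

and a block with $g\le1$ contributes none.

The expected load of the block is $g\,\mathbb E\int_0^q\hat F_g^{-1}$, where $\hat F_g$ is the empirical distribution function of $g$ loads. A finite mean implies $\mathbb E\int_0^1|\hat F_g^{-1}-F^{-1}|=\mathbb E\int|\hat F_g-F|\to0$ as $g\to\infty$. The expected load is thus $g\Lambda(q)+o(U)$. Summing over the blocks gives

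$$\mathsf L+\rho\mathsf S\le\frac1M\sum_{\text{types}}g\sum_{j=1}^Nf(q_j)+O(1/H)+o(1)\le\Phi_1+K\zeta+o(1)$$

whenever $H\to\infty$. Letting $\zeta\to0$ sufficiently slowly attains $\Phi_1$.

For Theorem 4, take $\varepsilon=(Q/U)^{1/4}$, so that $H=\sqrt{U/Q}\to\infty$. Pure $\varepsilon$-DP gives $P_a\le e^{U\varepsilon}P_{a'}$ for all label assignments $a,a'$. The mutual information is then at most $U\varepsilon$, so $\iota\le\varepsilon/\ln2\to0$.

*Attaining $\Phi_2$.* Run steps 2–4 of Algorithm 3 with $N=1$, $q_1=p$ and $d_0=K$. No labels are read, and the conditional mean above has norm $O(1)$. The same calculation gives $\mathsf L+\rho\mathsf S\le\Phi_2+o(1)$. ∎
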